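# The Arithmetic Cost of a Newton Step for Optimal Control Problems with Dense Stage Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming computes the Newton step for an $N$-stage Bolza problem with $n$ states and $m$ controls by a few matrix products per stage. This paper determines how far that cost can be reduced when the stage derivatives are unrestricted dense matrices and arithmetic is exact. Let $\omega$ be the exponent of matrix multiplication, and let $\mu(n,n,d)$ be the asymptotic rank of the product of an $n\times n$ and an $n\times d$ matrix. Suppose that a deterministic algorithm uses arithmetic operations, square roots, and sign tests, and attains a fixed fraction of Newton's predicted decrease whenever the Hessian is positive definite. Then its worst-case cost is at least a constant times $N[m^\omega+\mu(n,n,\min\{n,Nm\})]$. The same holds for deciding whether the Hessian is positive definite. The bound is attained within a factor $O((n+m)^\epsilon)$ and extends, with a polylogarithmic loss, to stage-dependent dimensions. For algorithms without square roots, and for $n\ge5$, $N\ge8$, it also holds for the exact first control of a single-input regulator with unit weights, on any nonempty open set of transition matrices.

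**Key Words.** Unconstrained optimal control, Newton's method, dynamic programming, lower bounds, matrix multiplication, barrier functions.

## 1. Introduction

Consider a discrete-time Bolza objective

$$J(u)=l_{N+1}(x_{N+1})+\sum_{i=1}^N l_i(x_i,u_i),\qquad x_{i+1}=f_i(x_i,u_i), \tag{1}$$

where $x_1$ is given, $u_i\in\mathbb R^{m_i}$, $x_{i+1}\in\mathbb R^{n_{i+1}}$, the dimensions are positive, and the maps are $C^2$. Dunn and Bertsekas (Ref. 1) showed that the quadratic model of $J$ at $u$ has the form

$$\phi(v)=\tfrac12y_{N+1}^TQ_{N+1}y_{N+1}+\sum_{i=1}^N\left[r_i^Tv_i+\tfrac12y_i^TQ_iy_i+y_i^TR_iv_i+\tfrac12v_i^TS_iv_i\right], \tag{2a}$$

$$y_1=0,\qquad y_{i+1}=A_iy_i+B_iv_i, \tag{2b}$$

with $Q_i$ and $S_i$ symmetric. Write $\phi(v)=r^Tv+\frac12v^THv$. The arrays in (2) will be called the *data*; all possible data arise from linear-quadratic problems (1). When $H$ is positive definite, written $H\succ0$, the Newton step minimizes $\phi$ and can be found by a Riccati recursion (Refs. 1 and 2).

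With constant dimensions $n$ and $m$, the recursion takes $O(N(n+m)^3)$ operations. The factor $N$ is needed just to read the data, but the cost per stage is less easily justified. If $m=1$, each stage contributes one unknown, and a proposed Newton step can be checked in $O(Nn^2)$ operations. The recursion nevertheless multiplies $n\times n$ matrices at every stage. It also produces value functions and feedback gains that were not requested. One may therefore hope that the step alone, or a rough substitute for it, is cheaper.

To examine this question, fix the dimensions and a number $\kappa\in(0,1]$, which may depend on them, and pose two problems.

**(P1)** Given data with $H\succ0$, find $v$ such that $\phi(v)\le\kappa\min\phi$.

**(P2)** Given arbitrary data, decide whether $H\succ0$.

For $\kappa=1$, (P1) asks for the Newton step. An *algorithm* is a finite computation tree. Each step produces one real number by reading a datum, reading an arbitrary real constant, or applying $+,-,\times,/$, or $\sqrt{\ }$ to earlier numbers. The tree then branches on the sign of that number. A leaf designates some of the computed numbers as output, or answers yes or no. The *cost* $T$ is the depth of the tree. Illegal divisions and square roots may occur only on data for which no answer is required.

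Let $\mu(a,b,c)$ be the asymptotic rank of the product of an $a\times b$ and a $b\times c$ matrix (see Section 2), so that $\mu(a,a,a)=a^\omega$. Let $p$ be the largest of the dimensions $m_i,n_{i+1}$, and put

$$d_1=0,\qquad d_{i+1}=\min\{n_{i+1},\,d_i+m_i\}, \tag{3a}$$

$$\mathcal M=\sum_{i=1}^N\left[m_i^\omega+\mu(n_{i+1},n_{i+1},d_{i+1})\right]. \tag{3b}$$

Thus $d_i$ is the generic dimension of the set of reachable states $y_i$. Sections 2 and 3 show that the least cost $T^*$ of either problem satisfies

$$c\,\mathcal M/(1+\log_2p)^2\le T^*\le K_\epsilon\,p^\epsilon\mathcal M \tag{4}$$

for every $\epsilon>0$. Here $c>0$ is absolute and $K_\epsilon$ depends only on $\epsilon$. The logarithms can be omitted when the dimensions are constant. Section 4 proves the corresponding lower bound for a single-input regulator with fixed weights. There the algorithm must be exact and free of square roots, but it need only return one control, and only on some open set of problems.

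For example, let $m=1$ and $N=n$. The data consist of $\Theta(n^3)$ numbers, and the Newton equation, once assembled, can be solved in $n^{\omega+o(1)}$ operations. By (4), the step costs $n^{\omega+1+o(1)}$. The lower bounds use no conjecture, but they are expressed through matrix multiplication exponents whose values are unknown. One has $\omega\ge2$, and a recent preprint reports $\omega\le9/4$ (Ref. 3).

The upper bound in (4) combines familiar ideas: the recursion of Ref. 1, condensing (Refs. 4 and 5), and fast matrix multiplication. The contribution lies in the lower bounds.

Baur and Strassen (Ref. 6) proved that determinants are as hard as matrix products. Bürgisser, Karpinski, and Lickteig (Ref. 7) did the same for kernels and orthogonal bases, and Lickteig (Ref. 8) studied related decision problems. The closest earlier result is due to Andrews (Ref. 9), who builds on work with Forbes (Ref. 10). He bounds the complexity of every nonzero polynomial in a determinantal ideal from below by the border rank of square matrix multiplication. Applied to a denominator, his theorem yields the term $m^\omega$ for one exactly solved stage without square roots, and no novelty is claimed for that case. Lower bounds for approximate linear solves are known under a rank-finding conjecture (Ref. 11) and for matrix-vector queries (Ref. 12). These results do not address the cost per stage of (2), where $H$ is given implicitly and may be much smaller than a single stage matrix.

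The proof uses an argument from optimization. Any algorithm for (P1) or (P2) supplies an inexpensive barrier function inside the region $H\succ0$. That barrier is used to solve a parametric semidefinite program whose optimal value is a sum of traces of independent matrix products. Third derivatives of the optimal value then bound the cost of the algorithm.

## 2. Dynamic Programming on Reachable States

Let $\langle a,b,c\rangle$ denote the trilinear form $\operatorname{tr}(M_1M_2M_3)$ in matrices of sizes $a\times b$, $b\times c$, and $c\times a$. The *rank* of a trilinear form is the least number of terms in a representation of it as a sum of products of three complex linear forms, one in each argument. Its *border rank* $\underline R$ is the least $s$ for which it is a limit of forms of rank at most $s$. Put

$$\mu(a,b,c)=\lim_{j\to\infty}\underline R(\langle a^j,b^j,c^j\rangle)^{1/j}. \tag{5}$$

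The following facts are standard (Ref. 13, Chapters 15 and 20, and Ref. 14). The limit is unchanged if rank replaces border rank or real scalars replace complex ones. The function $\mu$ is symmetric and nondecreasing, and

$$\mu(a,b,c)\ge ab,\qquad \mu(aa',bb',cc')\le a'b'c'\,\mu(a,b,c). \tag{6}$$

A product of shape $(a,b,c)$, with $a,b,c\le p$, can be computed in $O(p^\epsilon\mu(a,b,c))$ operations. The constant can be taken to depend only on $\epsilon$: rounding the dimensions up to powers of $\lceil p^{1/j}\rceil$, for a large fixed $j$, leaves finitely many triples of exponents. Finally, recursive Schur complementation tests a symmetric $a\times a$ matrix for positive definiteness, and inverts it if the test succeeds, in $O(a^{\omega+\epsilon})$ operations (cf. Ref. 15).

The recursion of Ref. 1 starts from $\theta_{N+1}=Q_{N+1}$ and $\beta_{N+1}=0$. For $i=N,\dots,1$, it computes

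$$P_i=S_i+B_i^T\theta_{i+1}B_i,\qquad \Lambda_i=R_i^T+B_i^T\theta_{i+1}A_i, \tag{7a}$$

$$\Gamma_i=-P_i^{-1}\Lambda_i,\qquad \gamma_i=-P_i^{-1}(r_i+B_i^T\beta_{i+1}), \tag{7b}$$

$$\theta_i=Q_i+A_i^T\theta_{i+1}A_i+\Lambda_i^T\Gamma_i,\qquad \beta_i=A_i^T\beta_{i+1}+\Lambda_i^T\gamma_i. \tag{7c}$$

One has $H\succ0$ if and only if every $P_i\succ0$. In that case, (2b) with $v_i=\gamma_i+\Gamma_iy_i$ generates the Newton step. The next procedure applies (7) after reducing the state dimension to $d_i$. Since $y_1=0$, the convention $n_1=0$ is used.

**Algorithm B**

*Step 1.* Let $E_1$ be empty. For $i=1,\dots,N$, form $F_i=[A_iE_i,\ B_i]$. If $d_i+m_i<n_{i+1}$, put $E_{i+1}=F_i$ and $[\tilde A_i,\tilde B_i]=I$. Otherwise, put $E_{i+1}=I$ and $[\tilde A_i,\tilde B_i]=F_i$.

*Step 2.* Form $\tilde Q_i=E_i^TQ_iE_i$ and $\tilde R_i=E_i^TR_i$.

*Step 3.* Apply (7) to $\tilde A_i,\tilde B_i,\tilde Q_i,\tilde R_i,S_i,r_i$. If a pivot $P_i$ is not positive definite, report that $H$ is not positive definite and stop.

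*Step 4.* Generate $v$ by a forward sweep through the reduced system.

In both cases of Step 1, $E_{i+1}[\tilde A_i,\tilde B_i]=F_i$. Hence the reduced states $\tilde y_i\in\mathbb R^{d_i}$ satisfy $y_i=E_i\tilde y_i$, and the reduced problem has the same objective $\phi$.

To count operations, write $\mu_i=\mu(n_i,n_i,d_i)$, with $\mu_1=0$, and suppress factors $O(p^\epsilon)$. The product $A_iE_i$ costs at most $\mu_i$ if $n_{i+1}\le n_i$. Otherwise $d_{i+1}\ge d_i$, and it costs at most $\mu_{i+1}$. The matrix $\tilde Q_i$ costs at most $\mu_i$. The matrix $\tilde R_i$ costs at most $\mu_i$ if $m_i\le n_i$, and at most $m_i^\omega$ otherwise. At stage $i$ of Steps 3 and 4, all dimensions are at most $d_i+m_i$, and $(d_i+m_i)^\omega\le8(\mu_i+m_i^\omega)$. Reading and copying are covered by the first inequality in (6). This proves the upper bound.

**Theorem 2.1.** For every $\epsilon>0$, Algorithm B can be implemented without square roots so that it solves (P2), and (P1) with $\kappa=1$, at cost at most $K_\epsilon p^\epsilon\mathcal M$.

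**Note 2.1.** For constant dimensions, Algorithm B condenses roughly the first $n/m$ stages and applies (7) unchanged to the rest.

## 3. Lower Bounds for Discrete-Time Problems

### 3.1. Cubic Taylor Terms

Let $\Sigma_s$ be the closure of the set of real cubic forms that are sums of $s$ products of three linear forms. Membership in $\Sigma_s$ is preserved by scalar multiples and linear substitutions. The *cubic term* of a function at a point is the homogeneous part of degree three in its Taylor expansion there.

The first step is a variant of the truncation arguments in Refs. 6 and 16. Work near a fixed point. Suppose that a function is built from affine functions by linear combinations and $s$ *nonlinear operations*. Each such operation multiplies two earlier functions, or composes an earlier function with an analytic function of one variable.

After a constant and a linear combination of earlier functions are subtracted, the result of the $j$th nonlinear operation has one of the forms

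$$g_j=\alpha\beta,\qquad g_j=c_2\alpha^2+c_3\alpha^3+O(\alpha^4).$$

Here $\alpha$ and $\beta$ are earlier functions with their constant terms removed. Let superscripts denote homogeneous parts, and put $q_j=\alpha^{(1)}\beta^{(1)}$ in the first case and $q_j=(\alpha^{(1)})^2$ in the second.

Every function in the construction is an affine function plus a linear combination of the $g_j$. Its quadratic part therefore lies in the span of $q_1,\dots,q_s$. The cubic part of $g_j$ is

$$\alpha^{(1)}\beta^{(2)}+\alpha^{(2)}\beta^{(1)}\qquad\text{or}\qquad 2c_2\alpha^{(1)}\alpha^{(2)}+c_3\alpha^{(1)}q_j.$$

Consequently, every cubic part can be written as $\sum_j\ell_jq_j$ with linear forms $\ell_j$. This gives the following lemma.

**Lemma 3.1.** If a function is built near a point with $s$ nonlinear operations, then its cubic term at that point lies in $\Sigma_s$.

The cubic form that will be extracted from an algorithm is

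$$\tau=\sum_{j=1}^L\operatorname{tr}(U_j^TD_jV_j),\qquad U_j,V_j\in\mathbb R^{q\times k},\quad D_j\in\mathbb R^{q\times q}, \tag{8}$$

where all entries are independent variables. As a trilinear form in $(U,D,V)$, it is the direct sum $L\odot t$ of $L$ copies of $t=\langle k,q,q\rangle$.

Suppose that $\tau\in\Sigma_s$. In each approximating sum, retain only the monomials that are linear in each of $U$, $D$, and $V$. A product of three linear forms leaves at most six terms of rank one. Thus $\rho=\underline R(L\odot t)$ is at most $6s$.

Schönhage's argument for direct sums (Ref. 17) now applies. Since $L\odot t$ is a limit of sums of $\rho$ terms of rank one, $L\odot t^{\otimes(j+1)}$ is a limit of linear substitutions in $\rho\odot t^{\otimes j}$. Hence

$$\underline R(L\odot t^{\otimes(j+1)})\le\underline R(\rho\odot t^{\otimes j})\le\lceil\rho/L\rceil\,\underline R(L\odot t^{\otimes j}).$$

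Because $t^{\otimes j}=\langle k^j,q^j,q^j\rangle$, it follows that $\mu(q,q,k)\le\lceil\rho/L\rceil$. Flattening $L\odot t$ to a matrix shows that $\rho\ge L$, so $\lceil\rho/L\rceil\le2\rho/L$. The conclusion is as follows.

**Lemma 3.2.** If the form (8) lies in $\Sigma_s$, then $s\ge L\mu(q,q,k)/12$.

### 3.2. A Parametric Barrier Method

Several standard facts about semialgebraic sets will be used (Ref. 18). Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic; this includes partial derivatives. A semialgebraic set either has interior points or is nowhere dense and of measure zero. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^4$ outside a closed, nowhere dense semialgebraic set. A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.

Two consequences are needed.

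**(F1)** Let $\mathcal E$ be semialgebraic. Suppose that, for each $Z$ in a set of positive measure, $(\delta,Z)\in\mathcal E$ for all small $\delta>0$. Then $\mathcal E$ contains a set $(0,\delta_0)\times\mathcal B$, with $\mathcal B$ an open ball.

Indeed, one of the semialgebraic sets $\{Z:(0,1/j)\times\{Z\}\subset\mathcal E\}$ has positive measure, and hence has interior points.

**(F2)** Let $g(\delta,Z)$ be semialgebraic and $C^1$ on $(0,\delta_0)\times\mathcal B$. If $g\to0$ as $\delta\downarrow0$ for almost every $Z$, then so does each partial derivative $\partial g/\partial Z_j$.

To see this, note that the derivative has a limit for each $Z$. Suppose that the limit is nonzero on a set of positive measure. After a possible change of sign, (F1) gives a set $(0,\delta_1)\times\mathcal B'$ on which the derivative exceeds a positive constant. By Fubini's theorem, $\mathcal B'$ contains two points that differ only in coordinate $j$ and at which $g\to0$. This contradicts the mean value theorem.

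Now let $\mathcal L$ be a linear space of symmetric matrices containing $I$. Let $W(Z)$ be a polynomial map from a Euclidean space into $\mathcal L$, and let $C(Z)$ be an affine symmetric matrix function with $C(0)=I$. Define

$$\mathcal K=\{(X,Z):X\in\mathcal L,\ X-W(Z)\succ0\},\qquad w(Z)=\operatorname{tr}[C(Z)W(Z)], \tag{9}$$

and assume that $w$ has degree at most three. When $C(Z)\succ0$, the number $w(Z)$ is the infimum of $\operatorname{tr}[C(Z)X]$ over the slice $\mathcal K_Z$.

An *$s$-barrier* for $\mathcal K$ is a nonnegative, analytic, semialgebraic function $b$, defined on an open dense subset $\Omega$ of $\mathcal K$, with two properties:

(B1) $b\to\infty$ along every sequence in $\Omega$ that converges to a point outside $\Omega$.

(B2) The cubic term of $b$ at every point of $\Omega$ lies in $\Sigma_s$.

Neither convexity of $b$ nor connectedness of $\Omega$ is required. It will be shown that an $s$-barrier forces the cubic part of $w$ into $\Sigma_s$.

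The set $\mathcal K\setminus\Omega$ has measure zero. Hence the semialgebraic set of $Z$ for which $\Omega_Z$ is not dense in $\mathcal K_Z$ has measure zero and is nowhere dense. Choose a ball $\mathcal B$ that avoids this set and on which $C(Z)\succeq I/2$. For $\delta>0$ and $Z\in\mathcal B$, put

$$\Phi_\delta(X,Z)=\operatorname{tr}[C(Z)X]+\delta\,b(X,Z),\qquad w_\delta(Z)=\min_{X\in\Omega_Z}\Phi_\delta(X,Z). \tag{10}$$

With $Y=X-W(Z)\succ0$, one has $\Phi_\delta\ge w(Z)+\frac12\operatorname{tr}Y$. The sublevel sets in $X$ are therefore bounded, and they are closed by (B1). Thus the minimum is attained. Since $\Omega_Z$ contains points with arbitrarily small $Y$,

$$\lim_{\delta\downarrow0}w_\delta(Z)=w(Z),\qquad Z\in\mathcal B. \tag{11}$$

Choose a semialgebraic minimizer $X_\delta(Z)$. It is $C^4$ in $(\delta,Z)$ outside a closed, nowhere dense semialgebraic set. For almost every $Z$, that set contains only finitely many points $(\delta,Z)$. By (F1), after shrinking $\mathcal B$, the minimizer is $C^4$ on some set $(0,\delta_0)\times\mathcal B$. Three applications of (F2) to $w_\delta-w$ now give a point $Z_0\in\mathcal B$ such that

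$$\lim_{\delta\downarrow0}D^3w_\delta(Z_0)=D^3w. \tag{12}$$

Fix $\delta<\delta_0$, and let $\hat X(Z)$ be the first-order Taylor polynomial of $X_\delta$ at $Z_0$. The $X$-gradient of $\Phi_\delta$, taken in $\mathcal L$, vanishes at $(X_\delta(Z),Z)$ for every $Z\in\mathcal B$. Therefore

$$\Phi_\delta(\hat X(Z),Z)-w_\delta(Z)=O(\|\hat X(Z)-X_\delta(Z)\|^2)=O(\|Z-Z_0\|^4). \tag{13}$$

This is the familiar $2n+1$ rule of perturbation theory: a minimizer known to first order determines the minimum to third order.

The polynomial $\operatorname{tr}[C(Z)\hat X(Z)]$ has degree at most two. By (13), the cubic term of $w_\delta$ at $Z_0$ is thus that of $\delta\,b(\hat X(Z),Z)$. Since $\hat X$ is affine, (B2) places this term in $\Sigma_s$. Passing to the limit in (12) completes the argument.

**Lemma 3.3.** In the setting (9), if $\mathcal K$ has an $s$-barrier, then the cubic part of $w$ lies in $\Sigma_s$.

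### 3.3. The Barrier Supplied by an Algorithm

A family of data for (2) will be said to *realize* $\mathcal K$ if the following conditions hold:

(R1) The data are affine functions of $\xi=(X,Z)$.

(R2) The entries of $r$ are coordinates of $Z$ on which $H$, $W$, and $C$ do not depend.

(R3) $H(\xi)\succ0$ if and only if $\xi\in\mathcal K$.

Run an algorithm of cost $T$ for (P1) or (P2) on such a family. The *pattern* of a completed run is the sequence of signs of the computed numbers $t_1,t_2,\dots$. Let $\mathcal O$ be the set of all points, inside or outside $\mathcal K$, having a neighborhood on which the run is completed with a single pattern. This set is open and semialgebraic. Finitely many semialgebraic pattern sets cover $\mathcal K$, so $\Omega=\mathcal O\cap\mathcal K$ is dense in $\mathcal K$.

Near a point of $\mathcal O$, every divisor is nonzero, and every radicand is either positive or identically zero. Hence the $t_j$ are analytic there. Define an inverse barrier, in the manner of Ref. 19, by

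$$b(\xi)=\sum_{j:\ t_j(\xi)\ne0}t_j(\xi)^{-2},\qquad\xi\in\mathcal O. \tag{14}$$

Locally, each step uses at most two nonlinear operations, and its term in (14) uses one more. Lemma 3.1 gives (B2) with $s=3T$.

Property (B1) is proved in two parts. First, suppose that points $\xi_\ell\in\mathcal O$ converge to $\xi$ and that $b(\xi_\ell)$ is bounded. Pass to a subsequence with a single pattern. Assume inductively that the first $j-1$ steps follow this pattern, with analytic results, on a ball about $\xi$.

The $j$th instruction is then the same throughout the ball. Its legality depends only on the signs of its operands, so it is legal there, and $t_j$ is analytic. If the prescribed sign of $t_j$ is nonzero, (14) keeps $t_j(\xi_\ell)$ away from zero, and $t_j$ has that sign on a smaller ball about $\xi$. If the prescribed sign is zero, then $t_j$ vanishes near some $\xi_\ell$ in the ball, and hence on the whole ball. The induction shows that $\xi\in\mathcal O$.

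Second, $\mathcal O$ does not meet the boundary of $\mathcal K$. Suppose that $\xi$ belongs to both sets. By (R3) and continuity, $H(\xi)$ is positive semidefinite and has a null vector $\nu\ne0$.

For (P2), the answer is constant near $\xi$. Yet it must be no at $\xi$ and yes at nearby points of $\mathcal K$.

For (P1), the output $v$ is continuous near $\xi$, so $\phi(v)$ is bounded on a neighborhood of $\xi$. By (R2), a small change in $r$ ensures that $r^T\nu\ne0$. Next, replace $X$ by $X+tI$, with $t>0$. The new point lies in $\mathcal K$, and its Hessian $H_t$ tends to $H(\xi)$ as $t\downarrow0$. Minimization along $\nu$ gives

$$\phi(v)\le\kappa\min\phi\le-\kappa\,\frac{(r^T\nu)^2}{2\,\nu^TH_t\nu}\longrightarrow-\infty,$$

which is again a contradiction.

Thus a convergent sequence in $\Omega$ with bounded $b$ has its limit in $\mathcal O\cap\overline{\mathcal K}=\Omega$. This is (B1), and the next lemma is proved.

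**Lemma 3.4.** If a family of data realizes $\mathcal K$, and (P1) or (P2) has an algorithm of cost $T$, then $\mathcal K$ has a $3T$-barrier.

### 3.4. Two Families of Control Problems

Lemmas 3.2–3.4 show that

$$T\ge L\mu(q,q,k)/36 \tag{15}$$

whenever the data can realize a set (9) for which the cubic part of $w$ is $2\tau$.

Very small dimensions are covered by the bound $T\ge N$. To prove it, take $S_i=I$, $r_i=e_1$, and all other data zero. If $T<N$, some $S_i$ is never read, and replacing it by $tI$ does not change the output. The choice $t=-1$ contradicts (P2), and the limit $t\downarrow0$ contradicts (P1).

*The state terms.* Let $1\le\bar d\le\bar n$ be integers. Suppose that $n_i\ge\bar n$ and $d_i\ge\bar d$ for all $i$ in a set $\mathcal I\subset\{2,\dots,N+1\}$ of size $L$. Assume first that $\bar n\ge3$, and put

$$q=\lfloor\bar n/3\rfloor,\qquad k=\lceil\bar d/3\rceil,\qquad k_1=0,\qquad k_{i+1}=\min\{k,\,n_{i+1},\,k_i+m_i\}.$$

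Induction using (3a) gives $k_i=\min\{k,d_i\}$. For $i\in\mathcal I$, it follows that $k_i=k$ and $k+2q\le\bar n\le n_i$.

Let $z_i=\Pi_iv$ consist of the last $k_i$ scalar components of $(v_1,\dots,v_{i-1})$. Then $\Pi_i\Pi_i^T=I$, and $z_{i+1}$ is a subvector of $(z_i,v_i)$. Choose the dynamics so that

$$y_i=(z_i,\ U_iz_i,\ V_iz_i,\ 0)\quad(i\in\mathcal I),\qquad y_i=(z_i,\ 0)\quad(i\notin\mathcal I), \tag{16}$$

where $U_i$ and $V_i$ are $q\times k$ matrices and $A_i$ reads only the block $z_i$. The matrices $A_i$ and $B_i$ are then affine in the entries of $U$ and $V$.

Take $R_i=0$ and $S_i=\sigma I$ at every stage, and take $Q_i=0$ for $i\notin\mathcal I$. For $i\in\mathcal I$, let $z,z',z''$ be the first three blocks of $y$, and define $Q_i$ by

$$y^TQ_iy=z^TX_iz-2z'^TD_iz'',$$

with $X_i$ symmetric. Substitution of (16) gives $H=X-W(Z)$, where $Z=(U,D,V,r)$ and

$$X=\sigma I+\sum_{i\in\mathcal I}\Pi_i^TX_i\Pi_i, \tag{17a}$$

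$$W(Z)=\sum_{i\in\mathcal I}\Pi_i^T\left(U_i^TD_iV_i+V_i^TD_i^TU_i\right)\Pi_i. \tag{17b}$$

Let $\mathcal L$ be the space of all matrices (17a). It contains $I$ and $W(Z)$. A fixed linear right inverse of (17a) expresses $\sigma$ and the $X_i$ as linear functions of $X\in\mathcal L$. The family therefore realizes $\mathcal K$.

With $C=I$, one has $w=\operatorname{tr}W=2\tau$. Since $\bar n\le5q$ and $\bar d\le3k$, inequalities (6) and (15) yield

$$T\ge c_0L\,\mu(\bar n,\bar n,\bar d),\qquad c_0=1/4500. \tag{18}$$

If $\bar n\le2$, then (18) follows from $T\ge N$.

*The control terms.* Suppose that $m_i\ge\bar m\ge3$ at $L$ stages, and put $k=q=\lfloor\bar m/3\rfloor$. Let all $A_i,B_i,Q_i,R_i$ vanish. At the chosen stages, put

$$G_i=[U_i^T,\ V_i^T],\qquad S_i=\begin{bmatrix}X_i&G_i^T&0\\G_i&I_q&0\\0&0&I\end{bmatrix},\qquad C_i=\begin{bmatrix}I_q&D_i\\D_i^T&I_q\end{bmatrix},$$

where $X_i$ is symmetric of order $2q$. At the other stages, put $S_i=I$.

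Let $X$, $W$, and $C$ be block diagonal, with blocks $X_i$, $G_i^TG_i$, and $C_i$. Let $\mathcal L$ be the space of all such $X$, and let $Z=(U,D,V,r)$. By Schur complementation, the family realizes $\mathcal K$. Moreover,

$$w=\sum_i\left(\|U_i\|_F^2+\|V_i\|_F^2\right)+2\tau.$$

Since $\bar m\le5q$, inequalities (6) and (15) give

$$T\ge c_0L\,\bar m^\omega. \tag{19}$$

Again, $T\ge N$ covers the case $\bar m\le2$.

It remains to combine these estimates. Round $n_{i+1}$ and $d_{i+1}$ down to powers of two. This divides the stages into at most $(1+\log_2p)^2$ classes and reduces each value of $\mu$ by a factor of at most eight. Apply (18) to each class, and treat the $m_i$ in the same way with (19). Summation gives

$$\mathcal M\le16(1+\log_2p)^2\,T/c_0.$$

For constant dimensions, no classes are needed. Put $d=\min\{n,Nm\}$. Then $d_{i+1}=\min\{n,im\}\ge\lceil d/2\rceil$ for at least $N/2$ values of $i$. Hence (18) gives $4T\ge c_0N\mu(n,n,d)$, while (19) gives $T\ge c_0Nm^\omega$. The main theorem has now been established.

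**Theorem 3.1.** Fix $N\ge1$, positive stage dimensions, and $\kappa\in(0,1]$. Consider a computation tree with arithmetic operations, square roots, and sign tests. If it solves (P1) for all data with $H\succ0$, or solves (P2) for all data, then its cost satisfies

$$T\ge\frac{c_0}{16(1+\log_2p)^2}\sum_{i=1}^N\left[m_i^\omega+\mu(n_{i+1},n_{i+1},d_{i+1})\right].$$

If all state dimensions equal $n$ and all control dimensions equal $m$, then

$$T\ge(c_0/5)\,N\left[m^\omega+\mu(n,n,\min\{n,Nm\})\right].$$

**Note 3.1.** For constant dimensions with $Nm\ge n$, the recursion of Ref. 1, implemented with fast matrix operations, is optimal within a factor $O((n+m)^\epsilon)$. For $m=1$ and $N\ge n$, a cost of $O(Nn^{2+\epsilon})$ is possible for every $\epsilon>0$ if and only if $\omega=2$.

**Note 3.2.** Any safeguarded method that returns the Newton step whenever $H\succ0$ is subject to Theorem 3.1. This includes the stagewise shifts in Note 2.1 of Ref. 1, however they are implemented. Deciding whether any shift is needed is problem (P2), and so obeys the same bound.

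## 4. Single-Input Regulators and Their Euler Discretizations

The families in Section 3 allow indefinite stage costs, and the proof uses nearly singular Hessians. For exact computation by rational operations, both features can be removed. Fix $h>0$, and consider

$$J(u)=\tfrac12\sum_{i=1}^N\left(\|x_{i+1}\|^2+u_i^2\right),\qquad x_1=e_2,\qquad x_{i+1}=A_ix_i+h\,e_1u_i, \tag{20}$$

with $u_i\in\mathbb R$, $x_i\in\mathbb R^n$, $n\ge5$, and $N\ge8$. The only inputs are the matrices $A=(A_1,\dots,A_N)$. The Hessian is at least $I$, and the Newton step from $u=0$ is the optimal control. Its first component $u_1^*(A)$ is a rational function that is continuous at every real $A$.

Suppose that an algorithm of cost $T$, without square roots, returns $u_1^*(A)$ on a nonempty open set. On some smaller open set it follows a single path. Along this path, represent each number as a quotient of polynomials, without cancellation. Each step takes at most three polynomial multiplications. One obtains polynomials $\pi$ and $\chi\not\equiv0$, built with at most $3T$ products, such that

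$$\chi(A)\,u_1^*(A)=\pi(A). \tag{21}$$

This rational identity holds on an open set, and therefore for all real $A$. A barrier will be made from a limit of the denominator $\chi$.

Put

$$q=\lfloor(n-2)/3\rfloor,\qquad k=\min\{q,\lfloor N/4\rfloor\},\qquad L=\lfloor N/8\rfloor.$$

Then $2+k+2q\le n$ and $k+3L+2\le N$. Let $\mathcal L$ consist of the block diagonal matrices $X$ with $L$ symmetric blocks $X_j$ of order $k$. With $Z=(U,D,V)$ as in (8), define $W(Z)$ so that the blocks of $X-W(Z)$ are

$$Y_j=X_j-U_j^TD_jV_j-V_j^TD_j^TU_j. \tag{22}$$

Take $C=I$, so that $w=2\tau$, and let $\mathcal K$ be given by (9).

For $t>0$, construct matrices $A(t;\xi)$, affine in $\xi=(X,Z)$, as follows. Write the state as $(\alpha,\zeta,z,z',z'',0)$, where $\alpha$ and $\zeta$ are scalars, $z\in\mathbb R^k$, and $z',z''\in\mathbb R^q$. All entries not specified below are zero. In particular, each first row is zero, so $\alpha_{i+1}=hu_i$. Every $A_i$ with $i<N$ copies $\zeta$, which therefore remains equal to one.

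The first $k+1$ matrices copy $z$. For $2\le i\le k+1$, the matrix $A_i$ also adds $\alpha/h$ to component $i-1$ of $z$. Thus $z_{k+2}=\hat u=(u_1,\dots,u_k)$.

The next $3L$ matrices form $L$ triples. The $j$th triple applies, in order, the maps

$$(z,z',z'')\mapsto(z,\ U_jz,\ V_jz), \tag{23a}$$

$$(z,z',z'')\mapsto(z,\ D_j^Tz',\ D_jz''), \tag{23b}$$

$$(z,z',z'')\mapsto(X_jz-V_j^Tz'-U_j^Tz'',\ 0,\ 0). \tag{23c}$$

Their net effect is to replace $z$ by $Y_jz$. Any remaining matrices before $A_N$ copy $z$. Finally, $A_N$ replaces $z$ by $t(z-\zeta e_1)$.

For these dynamics,

$$J=\tfrac12t^2\|Y_L\cdots Y_1\hat u-e_1\|^2+J_0(\hat u;\xi)+\tfrac12(1+h^2)\sum_{i>k}u_i^2,$$

where $J_0$ is quadratic in $\hat u$, polynomial in $\xi$, and independent of $t$. Divide the normal equations for $\hat u$ by $t^2$. It follows that, uniformly on compact subsets of $\mathcal K$,

$$\lim_{t\to\infty}u_1^*(A(t;\xi))=\eta(\xi):=e_1^TY_1^{-1}\cdots Y_L^{-1}e_1. \tag{24}$$

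The function $\eta$ is unbounded on $\mathcal K$ near every boundary point of $\mathcal K$. At such a point, all blocks (22) are positive semidefinite, and some $Y_j$ is singular. By a small change in $X$, make the other blocks positive definite, and hold them fixed. Then $\eta=g^TY_j^{-1}g'$ for fixed nonzero vectors $g$ and $g'$.

Next, add to $Y_j$ a small multiple of the projector orthogonal to one of its null vectors, and conjugate by a rotation close to $I$. In this way, the kernel of $Y_j$ can be made one-dimensional and spanned by a unit vector $\nu$ with $(\nu^Tg)(\nu^Tg')\ne0$. As $\lambda\downarrow0$,

$$g^T(Y_j+\lambda I)^{-1}g'=(\nu^Tg)(\nu^Tg')/\lambda+O(1),$$

which proves the unboundedness.

The polynomial $\chi$ might vanish identically on the family $A(t;\xi)$, so a perturbation is needed. Fix a closed ball $\mathcal B\subset\mathcal K$ of positive radius. For $\ell=1,2,\dots$, choose a constant array $\Delta_\ell$ such that $\chi(A(\ell;\xi)+\Delta_\ell)$ is not the zero polynomial in $\xi$. Such arrays exist arbitrarily close to zero. By continuity and (24), they can be chosen so that

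$$u_1^*(A(\ell;\xi)+\Delta_\ell)\to\eta(\xi)\qquad\text{uniformly on }\mathcal B.$$

Substitute $A(\ell;\xi)+\Delta_\ell$ in $\chi$ and $\pi$. Divide both by the same constant, so that the resulting polynomials $\chi_\ell$ and $\pi_\ell$ satisfy $\max_{\mathcal B}|\chi_\ell|=1$. Their degrees are bounded independently of $\ell$. Along a subsequence, $\chi_\ell$ therefore converges coefficientwise to a polynomial $\chi_0\not\equiv0$.

By (21), $\pi_\ell$ converges uniformly on $\mathcal B$ to $\chi_0\eta$. Hence $\chi_0\eta$ agrees with a polynomial on $\mathcal B$ and, being rational, on all of $\mathcal K$. The unboundedness of $\eta$ now forces $\chi_0$ to vanish on the boundary of $\mathcal K$.

It follows that $b=\chi_0^{-2}$ satisfies (B1) on the open dense set $\Omega=\{\xi\in\mathcal K:\chi_0(\xi)\ne0\}$. At each point of $\Omega$, its cubic term is the limit of the cubic terms of $\chi_\ell^{-2}$. These lie in $\Sigma_{3T+1}$ by Lemma 3.1. Thus $b$ is a $(3T+1)$-barrier, and Lemmas 3.2 and 3.3 give

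$$3T+1\ge L\mu(q,q,k)/12.$$

Finally, $T\ge1$, $N\le16L$, $n\le7q$, and $\min\{n,N\}\le7k$. Together with (6), these inequalities prove the following result.

**Theorem 4.1.** There is an absolute constant $c_1>0$ with the following property. Let $n\ge5$, $N\ge8$, and $h>0$. Suppose that a computation tree with arithmetic operations and sign tests, but no square roots, returns the exact first optimal control of (20) for all $A$ in some nonempty open set. Then its cost satisfies

$$T\ge c_1N\,\mu(n,n,\min\{n,N\}).$$

**Note 4.1.** The open set may be an arbitrarily small neighborhood of a known problem, and the tree may contain arbitrary real constants. Advance knowledge of that problem's solution, gains, and Riccati matrices therefore does not circumvent the bound.

**Note 4.2.** Put $h=1/N$ and $A_i=I+hM_i$. Then $hJ$ is an Euler discretization of the continuous-time problem

$$\min\ \tfrac12\int_0^1(\|x\|^2+u^2)\,dt,\qquad dx/dt=M(t)x+e_1u,\qquad x(0)=e_2.$$

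On the open set where all $\|M_i\|<1$, a control variation $v$ produces state variations of norm at most $e\,h\sqrt N\|v\|$. The Hessian of $J$ then has its spectrum in $[1,1+e^2]$. Theorem 4.1 thus applies to problems whose condition number is less than nine on every mesh.

**Note 4.3.** For the problems in Note 4.2, one steepest descent step attains a fixed fraction of the optimal decrease in $O(Nn^2)$ operations. A lower bound above the size of the data must therefore require either high accuracy or validity on poorly conditioned problems. Theorem 4.1 requires exactness, and Theorem 3.1 requires validity without a bound on the condition number. Neither theorem concerns finite precision, or algorithms designed only for sparse or time-invariant data.

## References

1. DUNN, J. C., and BERTSEKAS, D. P., *Efficient Dynamic Programming Implementations of Newton's Method for Unconstrained Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 63, pp. 23–38, 1989.
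2. PANTOJA, J., *Differential Dynamic Programming and Newton's Method*, International Journal of Control, Vol. 47, pp. 1539–1553, 1988.
3. OPENAI, *An Upper Bound of 9/4 for the Matrix Multiplication Exponent*, Preprint, github.com/openai/math, 2026.
4. BOCK, H. G., and PLITT, K. J., *A Multiple Shooting Algorithm for Direct Solution of Optimal Control Problems*, Proceedings of the 9th IFAC World Congress, Budapest, Hungary, 1984.
5. AXEHILL, D., *Controlling the Level of Sparsity in MPC*, Systems and Control Letters, Vol. 76, pp. 1–7, 2015.
6. BAUR, W., and STRASSEN, V., *The Complexity of Partial Derivatives*, Theoretical Computer Science, Vol. 22, pp. 317–330, 1983.
7. BÜRGISSER, P., KARPINSKI, M., and LICKTEIG, T., *Some Computational Problems in Linear Algebra as Hard as Matrix Multiplication*, Computational Complexity, Vol. 1, pp. 131–155, 1991.
8. LICKTEIG, T., *On Semialgebraic Decision Complexity*, Technical Report, International Computer Science Institute, Berkeley, California, 1990.
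9. ANDREWS, R., *On Matrix Multiplication and Polynomial Identity Testing*, arXiv:2208.01078, 2022.
10. ANDREWS, R., and FORBES, M. A., *Ideals, Determinants, and Straightening: Proving and Using Lower Bounds for Polynomial Ideals*, Proceedings of the 54th ACM Symposium on Theory of Computing, 2022.
11. BAFNA, M., and VYAS, N., *Optimal Fine-Grained Hardness of Approximation of Linear Equations*, arXiv:2106.13210, 2021.
12. DEREZIŃSKI, M., EPPERLY, E. N., and MEYER, R. A., *The Matrix-Vector Complexity of $Ax=b$*, arXiv:2602.04842, 2026.
13. BÜRGISSER, P., CLAUSEN, M., and SHOKROLLAHI, M. A., *Algebraic Complexity Theory*, Springer, Berlin, Germany, 1997.
14. LOTTI, G., and ROMANI, F., *On the Asymptotic Complexity of Rectangular Matrix Multiplication*, Theoretical Computer Science, Vol. 23, pp. 171–185, 1983.
15. STRASSEN, V., *Gaussian Elimination Is Not Optimal*, Numerische Mathematik, Vol. 13, pp. 354–356, 1969.
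16. STRASSEN, V., *Vermeidung von Divisionen*, Journal für die Reine und Angewandte Mathematik, Vol. 264, pp. 184–202, 1973.
17. SCHÖNHAGE, A., *Partial and Total Matrix Multiplication*, SIAM Journal on Computing, Vol. 10, pp. 434–455, 1981.
18. VAN DEN DRIES, L., *Tame Topology and O-Minimal Structures*, Cambridge University Press, Cambridge, England, 1998.
19. FIACCO, A. V., and McCORMICK, G. P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, New York, 1968.
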